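\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\Ent}{\operatorname{S}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Von Neumann Entropy Estimation from\\ Correlated and Entangled Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the von Neumann entropy of the average one-register marginal from a single copy of a state on $n$ registers of dimension $d$. The registers may be non-identical, correlated and entangled. We assume only a known bound $b$ on the mean influence of one register on the others, measured in a Wasserstein norm. For example, $b=O(D)$ for independent blocks of $D$ arbitrarily entangled registers. For constant additive error,
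\[
n=O\!\left(\frac{d^2}{\log^4\!\big(e+\frac{d}{1+b}\big)}+bd\right)
\]
registers suffice, and the same number suffices to estimate the spectrum. Thus the optimal i.i.d.\ rate $d^2/\log^4 d$ survives whenever $b\le d^{1-\gamma}$ for a fixed $\gamma>0$. For small constant error we also show that $\Omega(bd)$ registers are necessary, so the bound is optimal except possibly when $d^{1-o(1)}\le b\le d$. We give the corresponding bounds for every accuracy. The proof rests on an exact resolvent identity for sums of swap operators, which shows that the Young diagram of a weakly dependent source satisfies the same approximate equation as that of an i.i.d.\ source.
\end{abstract}

\tableofcontents

\section{Introduction}

The entropy of a distribution can be estimated from fewer samples than it takes to learn the distribution. On an alphabet of size $d$, additive error $\eps$ costs $\Theta(\frac{d}{\eps\log d}+\frac{\log^2d}{\eps^2})$ samples \cite{VV17,JVHW15,WY16}. For the von Neumann entropy $\Ent(\rho)=-\tr(\rho\log\rho)$, the best estimators long needed order $d^2$ copies, as many as tomography \cite{AISW20}. Chen, Gao and Wang \cite{CGW26} recently broke this barrier. Their upper bound and the lower bound of Wang \cite{Wan26} (see also \cite{FOW26}) show that the sample complexity is
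\begin{equation}\label{eq:iid}
\Theta\!\left(\frac{d^2}{\eps\log^2(d)\,(1+\eps\log^2 d)}+\frac{\log^2d}{\eps^2}\right).
\end{equation}
For the whole spectrum, a subquadratic estimator was found in \cite{PSTW26} and an optimal one in \cite{BST26}.

These results assume that the input is exactly $\rho^{\otimes n}$. A physical source drifts and has memory, and neighbouring parts of a many-body system are entangled. The input is then a general state $\omega$ on $(\mathbb C^d)^{\otimes n}$, with one-register marginals $\omega_1,\dots,\omega_n$, and the natural target is the \emph{average marginal}
\[
\rho=\frac1n\sum_{j=1}^n\omega_j .
\]
There are two reasons to expect \eqref{eq:iid} to fail here. First, its logarithmic savings come from exact cancellations in a polynomial of high degree. Second, $D$ correlated samples may be worth only one. The usual remedy of keeping one sample in every $D$ multiplies the cost by $D$, which erases the savings once $D\ge\log^4d$. On the other hand, De Palma, Fanizza, Mowry and O'Donnell \cite{DFMO25} showed that state certification tolerates independent non-identical sources, and they proposed correlated sources as a further direction. We ask:
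\[
\textit{How much dependence between the samples can subquadratic estimation tolerate?}
\]

The answer is that each register may be correlated with almost $d$ others at no cost in the rate. To make this precise, let $\omega_{-j}=\tr_j\omega$ and define the \emph{influence} of register $j$ by
\begin{equation}\label{eq:inf}
\Inf_j(\omega)=\min\Big\{\frac12\sum_{k\ne j}\|X_k\|_1:\ \omega-\omega_j\otimes\omega_{-j}=\sum_{k\ne j}X_k,\ X_k=X_k^\dagger,\ \tr_kX_k=0\Big\}.
\end{equation}
Put $\Inf(\omega)=\frac1n\sum_j\Inf_j(\omega)$. Definition \eqref{eq:inf} is the quantum $W_1$ distance of \cite{DMTL21} with register $j$ held fixed. It counts how many other registers must be altered to make them independent of register $j$, and is an averaged quantum form of coupling independence \cite{CZ23}. Lemma~\ref{lem:inf} gives the following examples.
\begin{itemize}
\item Product states have influence $0$.
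\item Suppose that each register becomes independent of the rest after at most $D$ other registers are discarded. Then $\Inf(\omega)\le2D$. This covers entangled batches and the outputs of shallow circuits.
\item Suppose that on a chain $\|\omega_{jT}-\omega_j\otimes\omega_T\|_1\le Ae^{-\operatorname{dist}(j,T)/\xi}$ for all $j$ and all sets $T\not\ni j$, where $A\ge2$ and $\xi\ge1$. Then $\Inf(\omega)=O(\xi\log A)$.
\end{itemize}
Our estimators are given an upper bound $b$ on the influence. They need not know which registers are correlated.

\begin{theorem}[Entropy]\label{thm:entropy}
There is a universal constant $C$ with the following property. Let $d\ge2$, $0<\eps\le1$, $b\ge0$, $L=\log(e+\frac{\eps d}{\eps+b})$, and
\begin{equation}\label{eq:n-entropy}
n\ge C\left(\frac{d^2}{\eps L^2(1+\eps L^2)}+\frac{\log^2d}{\eps^2}+\frac{b\,(d+\log^2(1/\eps))}{\eps^2}\right).
\end{equation}
There is an estimator that, given one copy of any $n$-register state $\omega$ with $\Inf(\omega)\le b$, returns $\Ent(\rho)$ to additive error $\eps$ with probability at least $2/3$.
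\end{theorem}

\begin{theorem}[Spectrum]\label{thm:spectrum}
There is a universal constant $C$ with the following property. Let $d\ge2$, $0<\eps\le1$, $b\ge0$, $L=\log(e+\frac{d}{1+b})$, and
\begin{equation}\label{eq:n-spectrum}
n\ge C\left(\frac{d^2}{\eps^2L^2(1+\eps^2L^2)}+\frac{bd}{\eps^2}\right).
\end{equation}
There is an estimator that, given one copy of any $n$-register state $\omega$ with $\Inf(\omega)\le b$, returns the sorted spectrum of $\rho$ to total variation distance $\eps$ with probability at least $2/3$.
\end{theorem}

For i.i.d.\ inputs these theorems recover the optimal upper bounds of \cite{CGW26} and \cite{BST26} by a different proof. The terms proportional to $b$ cannot be improved, and a bound on two-register correlations cannot replace the bound on the influence.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $d\ge8$, $b\ge0$, and let $\eps$ be below a small universal constant. Consider estimators with error $\eps$ and success probability $2/3$.
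\begin{enumerate}
\item[(i)] On states with $\Inf(\omega)\le b$, estimating the entropy requires $n=\Omega(\frac d\eps+\frac{b(d+\log^2(1/\eps))}{\eps^2})$, and estimating the spectrum requires $n=\Omega(\frac d\eps+\frac{bd}{\eps^2})$. Both bounds hold even for classical (diagonal) states.
\item[(ii)] On states whose two-register marginals all equal $\rho\otimes\rho$, estimating the entropy requires $n>d^2/8$.
\end{enumerate}
\end{theorem}

Fix $\gamma>0$, and let $d$ be large and $\eps$ small. By Theorem~\ref{thm:lower}(i) and \cite[Theorems 1.2 and 1.6]{Wan26}, Theorem~\ref{thm:entropy} is optimal up to a constant factor when $b\le\eps d^{1-\gamma}$ or $b\ge\eps d$. Theorem~\ref{thm:spectrum} is optimal when $b\le d^{1-\gamma}$ or $b\ge d$. In the remaining ranges the bounds differ by a factor $O(\log^4d)$, and we do not close this gap.

Table~\ref{tab} compares the models. Classically, dependence removes the logarithmic savings and multiplies the cost by $b$. In the quantum case the same cost $bd$ is hidden below the $d^2$ term. For example, take independent preparations of a state of $N\le d^{1-\gamma}$ bosons or fermions in $d$ modes, with one register per particle. Then $O(d^2/(N\log^4d))$ preparations determine the entropy of the normalized one-particle density matrix to constant error.

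\begin{table}[ht]
\centering
\caption{Registers needed to estimate the entropy to small constant error.}\label{tab}
\begin{tabular}{lcc}
\toprule
Source & Registers & References\\
\midrule
Classical, i.i.d. & $\Theta(d/\log d)$ & \cite{VV17,JVHW15,WY16}\\
Classical, influence $\le b$ & $\Omega((1+b)d)$ & This work; cf.\ \cite{GPSV23}\\
\midrule
Quantum, i.i.d. & $\Theta(d^2/\log^4d)$ & \cite{CGW26,Wan26}\\
Quantum, influence $\le b$, with $b\le d^{1-\gamma}$ & $\Theta(d^2/\log^4d)$ & This work\\
Quantum, influence $\le b$, with $b\ge d$ & $\Theta(bd)$ & This work\\
Quantum, pairwise independent & $\Omega(d^2)$ & This work\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technique Overview}

\paragraph{Prior approaches.}
The estimators of \cite{CGW26,BST26} use unbiased observables for traces of polynomials in $\rho$. Their variance is controlled by a Hoeffding (Efron--Stein) decomposition. Both the unbiasedness and the decomposition rely on a product input. De Finetti reductions \cite{FKMO24} allow arbitrary correlations, but they use extra copies and concern a conditional state instead of the average marginal. Other recent work treats tomography of non-i.i.d.\ sources \cite{Zam26}, weak Schur sampling with noisy inputs \cite{Rob26}, and sources close to i.i.d.\ in Wasserstein distance \cite{GDL26}. Our sources need not be close to a product state in that distance. For instance, $n/2$ maximally entangled pairs have influence at most $2$, yet lie at $W_1$ distance $\Omega(n)$ from every product state.

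\paragraph{An equation for the Young diagram.}
We perform weak Schur sampling \cite{CHW07} and encode the outcome $\lambda$ by a rational function $H_\lambda$, the reciprocal Cauchy transform of Kerov's transition measure \cite{Ker93}. Let $u_1,\dots,u_d$ be the eigenvalues of $n\rho$. Our main technical result, Theorem~\ref{thm:law}, says that away from the real axis
\begin{equation}\label{eq:informal}
z-H_\lambda(z)\approx\sum_{a=1}^d\frac{u_a}{H_\lambda(z)-u_a}.
\end{equation}
Biane \cite{Bia98,Bia01} proved limit theorems of this kind by the moment method, for characters that approximately factorize. We need a finite-$n$ bound that is uniform in the spectrum and assumes only a bound on the influence.

\paragraph{Why dependence is harmless.}
Add a register $0$, let $F_{jk}$ swap registers $j$ and $k$, and let $G_j$ be the resolvent of $\sum_{k\in[n]\setminus\{j\}}F_{jk}$. The starting point is the operator identity
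\[
\Big(z-\sum_{j=1}^nG_j\Big)G_0=I+\sum_{j=1}^nG_jF_{0j}.
\]
The correction $\sum_jG_j$ represents the noise responsible for the $d^2$ barrier. In the resolvent method for random matrices \cite{MP67,SB95}, the analogous term is computed from the distribution of the samples. Here it is forced by the algebra of swaps, whatever the state. The state enters only when we decouple one register from the others, and the error in that step is governed by its influence. This gives a relative error of about $(1+b)/\sqrt n$ in \eqref{eq:informal}, and $\sqrt n$ is close to $d$.

\paragraph{Inverting the equation.}
Inverting $H_\lambda$ yields an estimate of $\sum_au_a/(w-u_a)$, in the spirit of spectrum estimators for covariance matrices \cite{ElK08,Mes08}. To reach small eigenvalues we use rational approximations of degree $O(K)$, which amplify the error by $e^{O(K)}$. For constant $\eps$ we can therefore afford $K\asymp\log(d/(1+b))$. For the entropy, the approximation is built from the polynomial used in \cite{CGW26,WBS14}.

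\section{Preliminaries}

Logarithms are natural and $x_+=\max\{x,0\}$. We write $x\lesssim y$ for $x\le Cy$, where $C$ denotes a universal constant that may change from line to line. For a state $\sigma$, let $\langle X\rangle_\sigma=\tr(\sigma X)$. For a $d\times d$ matrix $B$, let $B^{[j]}$ denote $B$ acting on register $j$. Throughout, $n\ge2$ and $U=n\rho$. The eigenvalues of $U$ are $u_1\ge\dots\ge u_d\ge0$, and
\[
\Phi(w)=\sum_{a=1}^d\frac{u_a}{w-u_a}.
\]

\subsection{Influence}

\begin{lemma}\label{lem:inf}
Fix a register $j$.
\begin{enumerate}
\item[(i)] Suppose that, for every $k\ne j$, the operator $A$ is within $\delta$ in operator norm of an operator acting trivially on register $k$. Then $|\langle A\rangle_\omega-\langle A\rangle_{\omega_j\otimes\omega_{-j}}|\le2\delta\Inf_j(\omega)$.
\item[(ii)] List the other registers in any order $k_1,\dots,k_{n-1}$, and put $T_t=\{k_t,\dots,k_{n-1}\}$. Then $\Inf_j(\omega)\le\sum_{t=1}^{n-1}\|\omega_{jT_t}-\omega_j\otimes\omega_{T_t}\|_1$.
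\end{enumerate}
\end{lemma}

\begin{proof}
For (i), $\tr_kX_k=0$ implies $|\tr(X_kA)|\le\delta\|X_k\|_1$. For (ii), let $\Delta_t$ be $\omega_{jT_t}-\omega_j\otimes\omega_{T_t}$ tensored with maximally mixed states on $k_1,\dots,k_{t-1}$, and let $\Delta_n=0$. The operators $X_{k_t}=\Delta_t-\Delta_{t+1}$ are feasible in \eqref{eq:inf}, and $\|X_{k_t}\|_1\le2\|\Delta_t\|_1$.
\end{proof}

\subsection{Young diagrams and swap resolvents}

All Young diagrams have at most $d$ rows. The content $c(\square)$ of a box is its column index minus its row index. Weak Schur sampling is the projective measurement $\{P_\lambda\}$ onto the isotypic components of the permutation action on the $n$ registers. It is indexed by the diagrams $\lambda$ with $n$ boxes. Each $P_\lambda$ is a nonzero linear combination of permutations and commutes with all permutations. Let $P_\mu^{(k)}$ be the corresponding projectors for the $n-1$ registers other than $k$. Define
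\begin{equation}\label{eq:H}
H_\lambda(z)=z\prod_{\square\in\lambda}\Big(1-\frac1{(z-c(\square))^2}\Big).
\end{equation}

We use an auxiliary register $0$. For $\im z>0$, $0\le j\le n$ and $k\in[n]\setminus\{j\}$, put
\[
J_j=\sum_{l\in[n]\setminus\{j\}}F_{jl},\qquad G_j=(z-J_j)^{-1},\qquad G_j^{(k)}=(z-J_j+F_{jk})^{-1}.
\]
The operator $G_j^{(k)}$ acts trivially on register $k$, and
\begin{equation}\label{eq:resolvent}
G_j-G_j^{(k)}=G_jF_{jk}G_j^{(k)}=G_j^{(k)}F_{jk}G_j .
\end{equation}
Also, $G_0$ commutes with all permutations of $[n]$. We need one fact from representation theory, which combines the branching rule with the spectrum of the Jucys--Murphy element \cite{OV96}.

\medskip\noindent\textbf{(JM)} For $k\in[n]$, the product $P_\lambda P_\mu^{(k)}$ vanishes unless $\lambda$ is $\mu$ with one box added. In that case $J_k$ acts on its range as the content of that box.

\begin{lemma}[Exact identities]\label{lem:identity}
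Let $\mathbf H=z-\sum_{j=1}^nG_j$. Then $\mathbf H=\sum_\lambda H_\lambda(z)P_\lambda$, and for every $d\times d$ matrix $B$,
\begin{equation}\label{eq:identity}
\mathbf H\,\tr_0\big(B^{[0]}G_0\big)=\tr(B)+\sum_{j=1}^nG_jB^{[j]}.
\end{equation}
\end{lemma}

\begin{proof}
Since $F_{0j}G_0^{(j)}F_{0j}=G_j$, equation \eqref{eq:resolvent} gives $F_{0j}G_0=G_jF_{0j}+G_jG_0$. Summing over $j$ and using $J_0G_0=zG_0-I$, we obtain
\begin{equation}\label{eq:master}
\mathbf HG_0=I+\sum_{j=1}^nG_jF_{0j}.
\end{equation}
Now \eqref{eq:identity} follows from $\tr_0(B^{[0]}F_{0j})=B^{[j]}$.

The formula for $\mathbf H$ goes back to Kerov, and \eqref{eq:master} gives a short proof. Let $\mathbf H^+$ be the analogue of $\mathbf H$ for the registers $0,\dots,n$. Then $\mathbf H^+=z-G_0-\sum_jG_j^+$, where $G_j^+=(z-J_j-F_{0j})^{-1}=F_{0j}G_0F_{0j}$. We have $G_j^+-G_j=G_jF_{0j}G_j^+=G_0G_jF_{0j}$. By \eqref{eq:master},
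\[
\mathbf H^+=\mathbf H-G_0-G_0(\mathbf HG_0-I)=\mathbf H(I-G_0^2).
\]
The claim follows from (JM) by induction, starting from $\mathbf H=z$ for zero registers.
\end{proof}

We write $\eta=\im z$ and $m(z)=\min\{n,4d|z|\}$. Call $z$ \emph{admissible} if $\eta>0$ and $\eta^2\ge100\,m(z)$. This forces $\eta\ge10$. Every $z$ with $\eta\ge10\sqrt n$ is admissible.

\begin{lemma}\label{lem:apriori}
Let $z$ be admissible and let $\lambda$ have at most $n$ boxes. Then
\[
\im H_\lambda(z)\ge\eta,\qquad|H_\lambda(z)-z|\le\frac{m(z)}\eta\le\frac\eta{100},\qquad|H_\lambda'(z)|\le1+\frac n{\eta^2}.
\]
Moreover, $\sum_{j=1}^nG_j^\dagger G_j\preceq m(z)/\eta^2$.
\end{lemma}

\begin{proof}
We have $\|G_j\|\le1/\eta$ and $\im G_j=-\eta G_j^\dagger G_j$. With Lemma~\ref{lem:identity}, this gives the first and third bounds, and $|H_\lambda-z|\le n/\eta$. Taking $B=I$ in \eqref{eq:identity} gives $|H_\lambda-z|\le d+d|H_\lambda|/\eta\le2d|H_\lambda|/\eta$. If $m(z)=4d|z|$, then $\eta\ge400d$, so $|H_\lambda|\le2|z|$ and the second bound follows. Finally, $\sum_jG_j^\dagger G_j=\im(\mathbf H-z)/\eta$.
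\end{proof}

\subsection{Approximation}

We use three classical results \cite{DL93}.
\begin{itemize}
\item (Jackson) A fixed $C^2$ periodic function is within $O(K^{-2})$ of a trigonometric polynomial of degree $K$.
\item (Timan) For every $1$-Lipschitz $F$ on $[0,1]$ there is a polynomial $P$ of degree at most $K$ with $|F(y)-P(y)|\lesssim\sqrt y/K+1/K^2$.
\item (Bernstein) If a polynomial of degree $K\ge1$ is bounded by $1$ on $[0,1]$, then on any fixed bounded subset of $\mathbb C$ both it and its derivative are at most $e^{O(K)}$.
\end{itemize}
Let $\mathcal C$ be the circle $|\zeta-i|=1/2$, oriented counterclockwise. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}[Rational approximation for the entropy]\label{lem:rational}
For every $K\ge2$ there is a real rational function $q_K$ that is bounded at infinity, has poles only at $\pm i$, and satisfies
\[
q_K(0)=0,\qquad\sup_{x>0}\Big|q_K(x)-\frac x2\log(1+x^{-2})\Big|\lesssim\frac1{K^2},\qquad\sup_{\mathcal C}|q_K|\le C^K .
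\]
\end{lemma}

\section{The estimator}

Let $C_0=18000$. Call $w$ \emph{regular} if $\im w\ge|w|/3$ and $|w|\ge C_0\min\{\sqrt n,d\}$. For regular $w$, every point of the disc $|z-w|\le|w|/6$ is admissible, and $|H_\lambda(z)-z|\le|w|/80$ there by Lemma~\ref{lem:apriori}. By Rouch\'e's theorem, the equation $H_\lambda(z)=w$ has exactly one solution $z_\lambda(w)$ in this disc. It lies within $|w|/80$ of $w$. Our estimate of $\Phi(w)$ is
\[
\widehat\Phi(w)=z_\lambda(w)-w .
\]
For $K\ge2$ and $\tau\ge2C_0\min\{\sqrt n,d\}$, define
\begin{equation}\label{eq:functional}
\mathcal S[\Psi]=\log\frac n\tau-\frac1n\im\left[\int_\tau^\infty\Big(\Psi(it)-\frac n{it}\Big)\dd t+\frac\tau\pi\oint_{\mathcal C}\frac{q_K(\zeta)}\zeta\,\Psi(\tau\zeta)\dd\zeta\right].
\end{equation}
This formula evaluates $\Psi$ only at regular points. It converges for $\Psi=\Phi$ and $\Psi=\widehat\Phi$, since both are $n/w+O(|w|^{-2})$ at infinity.

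\begin{algorithm}[H]
\caption{Entropy estimator for a dependent source}\label{alg}
\begin{algorithmic}[1]
\Require One copy of an $n$-register state $\omega$, an integer $K\ge2$, and $\tau\ge2C_0\min\{\sqrt n,d\}$.
\State Perform weak Schur sampling on $\omega$, obtaining $\lambda$.
\State Form $H_\lambda$ by \eqref{eq:H} and invert it to obtain $\widehat\Phi$.
\State \Return $\widehat S=\mathcal S[\widehat\Phi]$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Approximation error]\label{prop:bias}
$|\mathcal S[\Phi]-\Ent(\rho)|\lesssim d\tau/(nK^2)$.
\end{proposition}

\begin{proof}
Since $\sum_au_a=n$,
\[
-\im\int_\tau^\infty\Big(\Phi(it)-\frac n{it}\Big)\dd t=\sum_au_a\int_\tau^\infty\Big(\frac t{u_a^2+t^2}-\frac1t\Big)\dd t=-\sum_a\frac{u_a}2\log\Big(1+\frac{u_a^2}{\tau^2}\Big).
\]
The function $q_K(x)/x$ is the sum of its principal parts at $\pm i$, which are complex conjugates for real $x$. Hence $q_K(x)=-\frac1\pi\im\oint_{\mathcal C}\frac{q_K(\zeta)}\zeta\frac x{\zeta-x}\dd\zeta$ for real $x$. It follows that
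\[
n\,\mathcal S[\Phi]=\sum_a\Big[u_a\log\frac n\tau-\frac{u_a}2\log\Big(1+\frac{u_a^2}{\tau^2}\Big)+\tau q_K\Big(\frac{u_a}\tau\Big)\Big].
\]
By Lemma~\ref{lem:rational}, each summand is $u_a\log(n/u_a)+O(\tau/K^2)$.
\end{proof}

The statistical error is controlled by the residual of equation \eqref{eq:informal}, namely
\begin{equation}\label{eq:r}
r_\lambda(z)=\frac{z-H_\lambda(z)-\Phi(H_\lambda(z))}{H_\lambda(z)}=\frac{z+d}{H_\lambda(z)}-1-\sum_{a=1}^d\frac1{H_\lambda(z)-u_a}.
\end{equation}

\begin{theorem}[Equation for the Young diagram]\label{thm:law}
Let $\Inf(\omega)\le b$, and let $\lambda$ be the outcome of weak Schur sampling on $\omega$.
\begin{enumerate}
\item[(i)] For admissible $z$, with $N=nb+m(z)$ and $\beta=\min\{1,n/\eta\}$,
\[
\E|r_\lambda(z)|\lesssim\frac N{\eta^3}+\frac{\sqrt{\beta N}}{\eta^2}.
\]
\item[(ii)] For $\eta\ge10\sqrt n$ and $0<\theta\le1$,
\[
\E\int_\R\Big(|r_\lambda(x+i\eta)|-\frac\theta\eta\Big)_+\dd x\lesssim\frac{n(1+b)}{\theta\eta^2}.
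\]
\end{enumerate}
\end{theorem}

\begin{proposition}[Statistical error]\label{prop:stat}
Let $\Inf(\omega)\le b$ and let $w$ be regular. Put $t=|w|$ and $N_t=nb+\min\{n,dt\}$. Then
\[
\E|\widehat\Phi(w)-\Phi(w)|\lesssim\frac{N_t}{t^2}+\frac{\sqrt{\min\{1,n/t\}\,N_t}}t .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:r}, $\widehat\Phi(w)-\Phi(w)=w\,r_\lambda(z_\lambda(w))$. The function $r_\lambda$ is holomorphic on the disc $|z-w|\le t/6$. By Cauchy's formula, $|r_\lambda(z_\lambda(w))|$ is at most twice the mean of $|r_\lambda|$ over the boundary circle. Apply Theorem~\ref{thm:law}(i) on this circle, where $\eta\asymp|z|\asymp t$.
\end{proof}

\section{Resolvent analysis}

The proof of Theorem~\ref{thm:law} has two ingredients. Removing one box changes $H_\lambda$ and $r_\lambda$ only slightly. Any function of the diagram with this stability is nearly uncorrelated with the error made by decoupling a register. We then express $r_\lambda$ through such errors and test it against its own smoothed sign.

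\subsection{Removing one box}

For a diagram $\mu$ with $n-1$ boxes, define $r_\mu$ by \eqref{eq:r}, with the same numbers $u_a$. Put $\widetilde r_\mu=r_\mu+z^{-2}$ if $\eta\ge2n$, and $\widetilde r_\mu=r_\mu$ otherwise. For $\lambda$ with $n$ boxes, put $\widetilde r_\lambda=r_\lambda$.

\begin{lemma}\label{lem:box}
Let $z$ be admissible, and let $\lambda$ be $\mu$ with a box of content $c$ added. Then
\[
|H_\lambda(z)-H_\mu(z)|\le\frac\eta{|z-c|},\qquad|\widetilde r_\lambda(z)-\widetilde r_\mu(z)|\lesssim\frac\beta{|z-c|^2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:H} and Lemma~\ref{lem:apriori},
\begin{equation}\label{eq:dH}
|H_\lambda-H_\mu|=\frac{|H_\mu|}{|z-c|^2}\le\frac{1.01|z|}{|z-c|^2}.
\end{equation}
Since $|c|\le n$, we have $|z|/|z-c|\le1+\min\{n,|z|\}/\eta\le0.11\eta$. This proves the first bound.

Write $r_\lambda=R(H_\lambda)$ with $R(h)=(z-h-\Phi(h))/h$. Both $H_\lambda$ and $H_\mu$ lie in the convex set $\{h:|h-z|\le\eta/100,\ \im h\ge\eta\}$. On this set $u_a/|h-u_a|\le\min\{u_a,4|z|\}/\eta$. Hence $|\Phi(h)|\le m(z)/\eta\le\eta/100$ and $|\Phi'(h)|\le m(z)/\eta^2\le1/100$, so $|R'(h)|\lesssim1/|z|$. With \eqref{eq:dH}, this proves the second bound when $\eta<2n$, because then $\beta\ge1/2$.

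If $\eta\ge2n$, then $|z-c|$, $|h|$ and $|h-u_a|$ are all comparable to $|z|$, and $|H_\lambda-z|\le1/2$. Therefore
\[
\frac z{H_\lambda}-\frac z{H_\mu}=\frac z{H_\lambda\,(z-c)^2}=\frac1{z^2}+O\Big(\frac n{|z|^3}\Big).
\]
The derivative of $\Phi(h)/h$ is $O(n/|z|^3)$, and $|H_\lambda-H_\mu|\le1$. Thus $|\widetilde r_\lambda-\widetilde r_\mu|\lesssim n/|z|^3\lesssim\beta/|z-c|^2$.
\end{proof}

\subsection{Decoupling one register}

For a $d\times d$ matrix $B$, define the following operator on the $n$ registers:
\[
\mathcal E_z(B)=\sum_{j=1}^nG_jB^{[j]}-\tr_0\big((BU)^{[0]}G_0\big).
\]
To treat both parts of Theorem~\ref{thm:law} together, we let $(\nu,\Gamma)$ be one of the following pairs.
\begin{itemize}
\item \emph{Point case:} $\nu$ is the unit mass at an admissible $z$, and $\Gamma=(nb+m(z))/\eta^2$.
\item \emph{Line case:} $\nu$ is Lebesgue measure on a bounded segment of the line $\im z=\eta\ge10\sqrt n$, and $\Gamma=n(1+b)/\eta$.
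\end{itemize}

\begin{lemma}[Decoupling]\label{lem:decouple}
Let $\Inf(\omega)\le b$. Let $y_\lambda(z)$ be continuous functions indexed by the diagrams with $n$ or $n-1$ boxes. Suppose that, on the support of $\nu$, they are bounded by $M$, and that
\[
|y_\lambda(z)-y_\mu(z)|\le\frac M{|z-c|}
\]
whenever $\lambda$ is $\mu$ with a box of content $c$ added. Put $Y=\sum_{|\lambda|=n}y_\lambda(z)P_\lambda$. Then, for every unitary $B$ that commutes with $U$,
\[
\Big|\int\langle Y\mathcal E_z(B)\rangle_\omega\dd\nu(z)\Big|\lesssim M\Gamma .
\]
\end{lemma}

\begin{proof}
Let $Y^{(k)}=\sum_{|\mu|=n-1}y_\mu(z)P_\mu^{(k)}$. By (JM), $Y-Y^{(k)}=G_kV_k$ for an operator $V_k=V_k(z)$ with $\|V_k\|\le M$. The operator $Y$ commutes with $G_0,\dots,G_n$. So for $0\le j\le n$ and $k\in[n]\setminus\{j\}$, equation \eqref{eq:resolvent} gives
\begin{equation}\label{eq:remove}
YG_j-Y^{(k)}G_j^{(k)}=\big(G_jYF_{jk}+G_kV_k\big)G_j^{(k)}.
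\end{equation}

\emph{Step 1: make register $j$ independent.}
Put $\kappa=\sup_{c\in\R}\int|z-c|^{-2}\dd\nu$. Then $\kappa\le1/\eta^2$ in the point case and $\kappa\le\pi/\eta$ in the line case. If $G$ is the resolvent of a Hermitian operator and $\psi$ is a unit vector, then $\int\|G^\dagger\psi\|^2\dd\nu=\int\|G\psi\|^2\dd\nu\le\kappa$. By Cauchy--Schwarz, the $\nu$-integral of \eqref{eq:remove} therefore has norm at most $2M\kappa$. Since $Y^{(k)}G_j^{(k)}B^{[j]}$ acts trivially on register $k$, Lemma~\ref{lem:inf}(i) gives
\begin{equation}\label{eq:step1}
\sum_{j=1}^n\Big|\int\Big(\langle YG_jB^{[j]}\rangle_\omega-\langle YG_jB^{[j]}\rangle_{\omega_j\otimes\omega_{-j}}\Big)\dd\nu\Big|\le4nbM\kappa\lesssim M\Gamma .
\end{equation}

\emph{Step 2: move it to register $0$.}
Fix $z$. Let $\sigma_j$ be the state with $\omega_j$ on register $0$ and, independently, $\omega$ on registers $1,\dots,n$. Put
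\[
a_j=\langle G_0^\dagger G_0\rangle_{\sigma_j},\qquad a_j'=\langle B^{[0]\dagger}G_0^\dagger G_0B^{[0]}\rangle_{\sigma_j},\qquad a_j''=\langle G_j^\dagger G_j\rangle_\omega .
\]
By \eqref{eq:resolvent} and $\eta\ge10$, each of $G_0^\dagger G_0$ and $G_0^{(j)\dagger}G_0^{(j)}$ is at most twice the other in the operator order. Renaming register $j$ as $0$ turns $G_j$ into $G_0^{(j)}$ and $\omega_j\otimes\omega_{-j}$ into a marginal of $\sigma_j$. Hence
\[
\langle YG_jB^{[j]}\rangle_{\omega_j\otimes\omega_{-j}}=\langle Y^{(j)}G_0^{(j)}B^{[0]}\rangle_{\sigma_j}+\langle G_jV_jG_jB^{[j]}\rangle_{\omega_j\otimes\omega_{-j}}.
\]
We now use $|\langle XVZ\rangle|\le\|V\|\langle XX^\dagger\rangle^{1/2}\langle Z^\dagger Z\rangle^{1/2}$ and the normality of resolvents. The last term is at most $2M\sqrt{a_ja_j'}$ in absolute value. By \eqref{eq:remove} with indices $(0,j)$, the first term on the right differs from $\langle YG_0B^{[0]}\rangle_{\sigma_j}$ by at most $M(\sqrt{a_j}+\sqrt{a_j''})\sqrt{2a_j'}$.

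Since $\sum_j\omega_j=U=BUB^\dagger$, we have
\[
\sum_j\langle YG_0B^{[0]}\rangle_{\sigma_j}=\big\langle Y\tr_0\big((BU)^{[0]}G_0\big)\big\rangle_\omega,\qquad\sum_ja_j'=\sum_ja_j .
\]
Together with \eqref{eq:step1}, this shows
\[
\Big|\int\langle Y\mathcal E_z(B)\rangle_\omega\dd\nu\Big|\lesssim M\Gamma+M\int\sum_j(a_j+a_j'')\dd\nu .
\]

\emph{Step 3: bound the last integral.}
In the line case it is at most $2n\kappa\lesssim\Gamma$. In the point case, $\sum_ja_j''\le m(z)/\eta^2$ by Lemma~\ref{lem:apriori}. Moreover, $G_j^\dagger G_j$ is within $2/\eta^3$ of $G_j^{(k)\dagger}G_j^{(k)}$ for every $k\ne j$. So Lemma~\ref{lem:inf}(i) gives
\[
a_j\le2\langle G_j^\dagger G_j\rangle_{\omega_j\otimes\omega_{-j}}\le2a_j''+8\Inf_j(\omega)/\eta^3 .
\]
Summing over $j$ gives $\sum_j(a_j+a_j'')\lesssim\Gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}

By \eqref{eq:identity},
\[
\mathcal E_z(B)=\mathbf H\tr_0(B^{[0]}G_0)-\tr_0\big((BU)^{[0]}G_0\big)-\tr(B).
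\]
Multiply on the left by $P_\lambda$ and take $B=(H_\lambda-U)^{-1}$. Since $\mathbf H\tr_0G_0=d+z-\mathbf H$, we get
\[
P_\lambda\,\mathcal E_z\big((H_\lambda-U)^{-1}\big)=P_\lambda\big(\tr_0G_0-\tr(H_\lambda-U)^{-1}\big)=r_\lambda(z)P_\lambda .
\]
The map $\mathcal E_z$ is linear, and $(H_\lambda-U)^{-1}=-i\int_0^\infty e^{itH_\lambda}e^{-itU}\dd t$ because $\im H_\lambda>0$. Thus
\begin{equation}\label{eq:fourier}
r_\lambda(z)P_\lambda=-i\int_0^\infty e^{itH_\lambda(z)}P_\lambda\,\mathcal E_z(e^{-itU})\dd t .
\end{equation}

Fix $\delta>0$. For diagrams with $n$ or $n-1$ boxes, let
\[
s_\lambda=\frac{\overline{\widetilde r_\lambda}}{\sqrt{|\widetilde r_\lambda|^2+\delta^2}},\qquad y^t_\lambda=s_\lambda e^{itH_\lambda}.
\]
We have $|s_\lambda|\le1$, and $s_\lambda$ is a $1/\delta$-Lipschitz function of $\widetilde r_\lambda$. For $|\lambda|=n$ we also have $s_\lambda r_\lambda\ge(|r_\lambda|-\delta)_+$. By Lemmas~\ref{lem:apriori} and~\ref{lem:box}, the functions $y^t_\lambda$ satisfy the hypotheses of Lemma~\ref{lem:decouple} with
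\[
M_t=Ce^{-t\eta}\Big(1+t\eta+\frac\beta{\delta\eta}\Big).
\]
Multiply \eqref{eq:fourier} by $s_\lambda$, sum over $\lambda$, take the expectation in $\omega$, and integrate against $\nu$. Lemma~\ref{lem:decouple} with $B=e^{-itU}$ yields
\[
\E\int(|r_\lambda(z)|-\delta)_+\dd\nu(z)\lesssim\Gamma\int_0^\infty M_t\dd t\lesssim\Gamma\Big(\frac1\eta+\frac\beta{\delta\eta^2}\Big).
\]
Part (i) is the point case with $\delta=\sqrt{\beta N}/\eta^2$. Part (ii) is the line case with $\delta=\theta/\eta$, on letting the segment increase to the whole line. \qed

\section{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
It suffices to show that \eqref{eq:n-entropy} implies $\E|\widehat S-\Ent(\rho)|\lesssim\eps$. Indeed, dividing $\eps$ by a constant changes \eqref{eq:n-entropy} by at most a constant factor, and Markov's inequality then applies.

We first bound the risk for general $K$ and $\tau$. Using $\min\{n,dt\}\le\sqrt{ndt}$, we have
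\[
\frac1n\int_\tau^\infty\frac{N_t}{t^2}\dd t\le\frac b\tau+2\sqrt{\frac d{n\tau}}.
\]
Splitting the range of integration at $t=n/d$ and $t=n$ gives
\[
\frac1n\int_\tau^\infty\frac{\sqrt{\min\{1,n/t\}N_t}}t\dd t\lesssim\sqrt{\frac bn}\log\Big(e+\frac n\tau\Big)+\frac{\log d}{\sqrt n}.
\]
On the circle $\tau\mathcal C$ we use $N_t\lesssim nb+d\tau$ and the bound on $q_K$ in Lemma~\ref{lem:rational}. Propositions~\ref{prop:bias} and~\ref{prop:stat} now give, for a universal constant $A\ge2$,
\begin{multline*}
\E|\widehat S-\Ent(\rho)|\lesssim\frac{d\tau}{nK^2}+\sqrt{\frac d{n\tau}}+\frac{\log d}{\sqrt n}+\sqrt{\frac bn}\log\Big(e+\frac n\tau\Big)\\
+A^K\Big(\frac b\tau+\frac dn+\sqrt{\frac bn}+\frac{\sqrt{d\tau}}n\Big).
\end{multline*}

Let $\chi=e+\frac{\eps d}{\eps+b}$, so that $L=\log\chi$ and $\chi\lesssim d$. Set
\[
K=\max\{2,\lfloor c_0L\rfloor\},\qquad\tau=\frac{\eps nK^2}d,
\]
where the constant $c_0>0$ is small enough that $KA^K\lesssim\sqrt\chi$. Note that $K\asymp L$. Let $C$ in \eqref{eq:n-entropy} be large. The first term of \eqref{eq:n-entropy} then gives $\tau\ge2C_0d$ when $\eps L^2\le1$, and $\tau\ge2C_0\sqrt n$ otherwise. So Algorithm~\ref{alg} is defined, and its risk is at most a constant times
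\begin{equation}\label{eq:risk}
\eps+\frac d{nK\sqrt\eps}+\frac{\log d}{\sqrt n}+\sqrt{\frac bn}\log\Big(e+\frac d\eps\Big)+\sqrt\chi\Big(\frac{d(\eps+b)}{\eps n}+\sqrt{\frac{\eps+b}n}\Big).
\end{equation}

Since $1+\eps L^2\lesssim\log^2d$, the geometric mean of the first two terms of \eqref{eq:n-entropy} shows that $n\gtrsim d/(K\eps^{3/2})$. Thus the second term of \eqref{eq:risk} is $O(\eps)$. The third and fourth terms are $O(\eps)$ by the second and third terms of \eqref{eq:n-entropy}.

Because $\chi\lesssim d$, the last term is $O(\eps)$ provided that $n\gtrsim\sqrt\chi\,d(\eps+b)/\eps^2$. If $\eps d\ge\eps+b$, then $\chi\asymp\eps d/(\eps+b)$, and
\[
\frac{\sqrt\chi\,d(\eps+b)}{\eps^2}\lesssim\frac{d^2}{\eps\sqrt\chi}\lesssim\frac{d^2}{\eps L^4}\lesssim n .
\]
Otherwise $\chi\le e+1$ and $b\ge\eps$, so the same quantity is $O(bd/\eps^2)=O(n)$.
\end{proof}

\section{Spectrum estimation}

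We output the spectrum that best fits equation \eqref{eq:informal}. A \emph{candidate} is a sorted vector $v\in\R_{\ge0}^d$ with sum $n$. Let $r_{\lambda,v}$ be \eqref{eq:r} with $v$ in place of $u$. Given $\eta_0\ge10\sqrt n$ and $0<\theta\le1$, put $\eta_k=2^k\eta_0$, $\theta_k=2^{-k/2}\theta$, and
\[
Q_k(v)=\eta_k\int_\R\Big(|r_{\lambda,v}(x+i\eta_k)|-\frac{\theta_k}{\eta_k}\Big)_+\dd x,\qquad Q(v)=\sum_{k\ge0}Q_k(v).
\]
The estimator returns $\widehat u/n$, where $\widehat u$ minimizes $Q$. A minimizer exists because $Q$ is lower semicontinuous on a compact set. By Theorem~\ref{thm:law}(ii),
\begin{equation}\label{eq:EQ}
\E\,Q(\widehat u)\le\E\,Q(u)\lesssim\sum_{k\ge0}\frac{n(1+b)}{\theta_k\eta_k}\lesssim\frac{n(1+b)}{\theta\eta_0}.
\end{equation}
The next lemma is deterministic. As in \cite{BST26}, its proof uses the fact that eigenvalue counting functions take integer values.

\begin{lemma}[Stability]\label{lem:stability}
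There is a universal constant $A\ge2$ such that, for every $K\ge2$, with $\theta=A^{-K}$, every diagram $\lambda$ with $n$ boxes and every candidate $v$,
\[
\|u-v\|_1\lesssim\frac{\min\{\sqrt{\eta_0dn},\,\eta_0d\}}K+\frac{\eta_0d}{K^2}+A^K\big(Q(u)+Q(v)\big).
\]
\end{lemma}

\begin{proof}
Write $W=\|u-v\|_1$ and $\Delta(g)=\sum_a(g(u_a)-g(v_a))$.

\emph{Analytic test functions.}
Let $g$ be holomorphic and bounded on $|\im w|\le2\eta_k$, and real on $\R$. Put $\widetilde g(x)=|g(H_\lambda(x+i\eta_k))|$. The curve $x\mapsto H_\lambda(x+i\eta_k)$ stays within $\eta_k/100$ of $x+i\eta_k$. The function $\sum_a(\frac1{w-u_a}-\frac1{w-v_a})$ is $O(|w|^{-2})$ at infinity, and at $w=H_\lambda(z)$ it equals $r_{\lambda,v}(z)-r_{\lambda,u}(z)$. Apply Cauchy's formula along the curve and its conjugate, and use $|H_\lambda'|\le2$. This gives
\begin{equation}\label{eq:contour}
|\Delta(g)|\le\int_\R\widetilde g(x)\,\big|(r_{\lambda,v}-r_{\lambda,u})(x+i\eta_k)\big|\dd x\le\frac{2\theta_k}{\eta_k}\|\widetilde g\|_1+\frac{Q_k(u)+Q_k(v)}{\eta_k}\|\widetilde g\|_\infty .
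\end{equation}

\emph{The extremal function.}
Let $D(x)=\#\{a:u_a>x\}-\#\{a:v_a>x\}$. Define $f$ by $f(0)=0$ and $f'=\operatorname{sgn}D$. Then $\Delta(f)=\int|D|=W$. Since $D$ is integer-valued, $\|f'\|_1\le W$. Put $\tau=4\eta_0$ and split $f=f_0+f_1$, where $f_0(x)=f(\min\{x,\tau\})$. We approximate both parts on $x\ge0$ with error at most a constant times
\[
e(x)=\frac{\min\{\sqrt{\eta_0x},\,\eta_0\}}K+\frac{\eta_0}{K^2}.
\]

\emph{Small eigenvalues.}
The function $h(x)=1-\frac2{(x+1)^2+1}$ maps $[0,\infty)$ increasingly onto $[0,1)$. It satisfies $h(x)\le x$ for $x\ge0$, and $h'\ge1/4$ on $[0,1]$. Hence $f_0(x)=\tau F(h(x/\tau))$ for $x\ge0$, where $F$ is $4$-Lipschitz on $[0,1]$ and $|F|\le1$. Let $P$ be its Timan approximant of degree $K$, and put
\[
g(w)=\tau\big(P(h(w/\tau))-P(1)\big).
\]
Up to an additive constant, $g$ approximates $f_0$ within $O(e(x))$. On $|\im w|\le2\eta_0$ we have $|1-h(w/\tau)|\lesssim(1+|w|/\eta_0)^{-2}$. By Bernstein's bound, $|g(w)|\le C^K\eta_0(1+|w|/\eta_0)^{-2}$ there. So \eqref{eq:contour} gives
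\begin{equation}\label{eq:edge}
|\Delta(g)|\le C^K\big(\theta\eta_0+Q_0(u)+Q_0(v)\big).
\end{equation}

\emph{Large eigenvalues.}
Let $\varphi$ be the probability density proportional to $(\sin x/x)^4$, and let $\varphi_\ell(x)=\varphi(x/\ell)/\ell$. The function $\varphi$ is entire and $|\varphi(w)|\lesssim e^{4|\im w|}(1+|w|)^{-4}$. Put $\ell_0=\eta_0/K$, and $\ell_k=\eta_k$ for $k\ge1$.

The function $f_1$ is $1$-Lipschitz and vanishes on $(-\infty,\tau]$. So $|f_1-f_1*\varphi_{\ell_0}|$ is $O(\eta_0/K)$ everywhere and $O(\eta_0/K^3)$ on $[0,\tau/2]$. In particular it is $O(e(x))$. The Lipschitz constant of $f_1*\varphi_{\ell_k}$ is $O(W/\ell_k)$, which tends to zero. Therefore
\[
\Delta(f_1*\varphi_{\ell_0})=\sum_{k\ge0}\Delta(g_k),\qquad g_k=f_1*(\varphi_{\ell_k}-\varphi_{\ell_{k+1}})=f_1'*\Psi_k ,
\]
where $\Psi_k$ is the primitive of $\varphi_{\ell_k}-\varphi_{\ell_{k+1}}$ that vanishes at $\pm\infty$. Integrating along horizontal half-lines gives
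\[
|\Psi_k(w)|\le C^K(1+|\operatorname{Re}w|/\eta_k)^{-3}\qquad\text{for }|\im w|\le2\eta_k .
\]
Since $\|f_1'\|_\infty\le1$ and $\|f_1'\|_1\le W$, we get $\|\widetilde g_k\|_\infty\le C^K\eta_k$ and $\|\widetilde g_k\|_1\le C^K\eta_kW$. By \eqref{eq:contour},
\begin{equation}\label{eq:bulk}
\sum_{k\ge0}|\Delta(g_k)|\le C^K\big(\theta W+Q(u)+Q(v)\big).
\end{equation}

\emph{Conclusion.}
Combining \eqref{eq:edge} and \eqref{eq:bulk},
\[
W\le C\sum_a\big(e(u_a)+e(v_a)\big)+C^K\big(\theta W+\theta\eta_0+Q(u)+Q(v)\big).
\]
Choose $A$ so that $C^K\theta\le1/(2K^2)$ for all $K$, and move the term in $W$ to the left. The lemma follows because $\sum_a\sqrt{v_a}\le\sqrt{dn}$ for every candidate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
Let $\chi=e+\frac d{1+b}$ and $K=\max\{2,\lfloor c_0L\rfloor\}$, with $c_0$ small enough that $A^{2K}\lesssim\sqrt\chi$. Put $\xi=\eps K(1+\eps K)$ and $\eta_0=\xi n/d$. The first term of \eqref{eq:n-spectrum} ensures $\eta_0\ge10\sqrt n$. By \eqref{eq:EQ} and Lemma~\ref{lem:stability},
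\[
\frac{\E\|\widehat u-u\|_1}n\lesssim\frac{\min\{\sqrt\xi,\xi\}}K+\frac\xi{K^2}+\frac{\sqrt\chi\,(1+b)d}{\xi n}\lesssim\eps+\frac{\sqrt\chi\,(1+b)d}{\eps n}.
\]
If $d\ge1+b$, then $\sqrt\chi(1+b)d\lesssim d^2/\sqrt\chi\lesssim d^2/L^4\lesssim\eps^2n$. Otherwise $\chi\le e+1$ and $b\ge1$, so $\sqrt\chi(1+b)d\lesssim bd\lesssim\eps^2n$. The expected error is thus $O(\eps)$. Rescaling $\eps$ and applying Markov's inequality finishes the proof.
\end{proof}

\section{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
A classical source is a mixture of fixed strings, and each fixed string is a source of influence $0$. Suppose that a classical source $\omega$ has $\Inf(\omega)\le b$, and that the correct answer for every string in its support is more than $2\eps$ from the correct answer for $\omega$. An estimator that works on all the strings then fails on $\omega$ with probability at least $2/3$. We construct two such sources. See \cite{GPSV23} for a related obstruction for independent non-identical samples.

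\emph{Many blocks.}
Let $n_0=\lceil9\eps n\rceil$, $\alpha=n_0/n$ and $s=\lfloor(d-1)/2\rfloor$. Split $n_0$ of the registers into at most $s$ blocks, each of size at most $\lceil n_0/s\rceil$. In each block, repeat one symbol drawn independently and uniformly from $\{1,\dots,d-1\}$. Put the symbol $0$ in all other registers. The average marginal has eigenvalues $1-\alpha$ and $\alpha/(d-1)$, the latter $d-1$ times.

Each string uses at most $s$ nonzero symbols. Its entropy is therefore smaller by at least $\alpha\log2>2\eps$. Its sorted spectrum is at total variation distance at least $(d-s-2)\alpha/(d-1)\ge\alpha/4>2\eps$.

By Lemma~\ref{lem:inf}(ii), $\Inf(\omega)\le2\alpha(\lceil n_0/s\rceil-1)$. This is $0$ if $n_0\le s$. Otherwise $n_0\le18\eps n$, and it is at most $648\eps^2n/s$. An estimator can thus exist only if $n_0>s$ and $648\eps^2n/s>b$. This gives $n=\Omega(d/\eps+bd/\eps^2)$ for both problems.

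\emph{One block.}
For the entropy we may assume $n=\Omega(1/\eps^2)$, since the estimator distinguishes i.i.d.\ coins of biases $1/4$ and $1/4+3\eps$. Let $n_0=\lceil10\eps n/\log(1/\eps)\rceil$, so that $\alpha=n_0/n\asymp\eps/\log(1/\eps)$. Repeat one fair bit in $n_0$ registers and put $0$ elsewhere.

Let $h_2$ be the binary entropy. The correct answer for $\omega$ is $h_2(\alpha/2)$, and for the two strings it is $0$ and $h_2(\alpha)$. By concavity both gaps are at least $\frac\alpha2\log\frac{1-\alpha}\alpha$, which exceeds $2\eps$ for small $\eps$. Since $\Inf(\omega)\le2\alpha^2n$, we need $n=\Omega(b\log^2(1/\eps)/\eps^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Suppose $n\le d^2/8$. Let $n'$ be the least multiple of $d$ with $n'\ge n$, so that $n'\le d^2/4$. Let $s=\lceil d/2\rceil$. We define two states on $n'$ registers.

The first is $\omega^+=\E\,\sigma^{\otimes n'}$, where $\sigma$ is maximally mixed on a Haar-random subspace of dimension $s$. The second, $\omega^-$, consists of $n'/d$ copies of the totally antisymmetric state of $d$ registers, with all registers randomly permuted. For any $j\ne k$,
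\[
\langle F_{jk}\rangle_{\omega^+}-\frac1d=\frac1s-\frac1d\in\Big(0,\frac1d\Big],\qquad\langle F_{jk}\rangle_{\omega^-}-\frac1d=-\frac{d^2-1}{d(n'-1)}\le-\frac4d .
\]
Hence some mixture $\omega=p\omega^++(1-p)\omega^-$ with $p\ge4/5$ has $\langle F_{jk}\rangle_\omega=1/d$. Its two-register marginals commute with $V\otimes V$ for every unitary $V$. They are therefore determined by this expectation, and equal $I/d^2$.

Keep $n$ registers of $\omega$. The correct answer is $\log d$, and $\log d-\log s>1/2$. An estimator with $\eps\le1/4$ that works on every $\sigma^{\otimes n}$ therefore fails on this state with probability at least $\frac45\cdot\frac23>\frac13$.
\end{proof}

\appendix

\section{Proof of the rational approximation bounds}\label{app}

We prove Lemma~\ref{lem:rational}. By \cite[Lemma 2.1]{CGW26}, there is a real polynomial $p_K$ of degree $K$ with $p_K(0)=0$ and $|p_K(y)+y\log y|\le2/K^2$ on $[0,1]$. In particular, $|p_K|\le1$ on $[0,1]$. For real $x$, put
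\[
y(x)=\frac x{1+x^2},\qquad\psi(x)=\frac x2\log(1+x^{-2})+\frac{y(x)\log|y(x)|}{1+x^2}.
\]

Near $x=0$, the function $\psi$ is an analytic function plus
\[
-x\log|x|\,\big(1-(1+x^2)^{-2}\big).
\]
This term is $x^3\log|x|$ times an analytic function, so $\psi$ is $C^2$ near $0$, with $\psi(0)=0$. Near infinity, use the variable $t=1/x$. The first term of $\psi$ becomes $\frac1{2t}\log(1+t^2)$, which is analytic. The second becomes $t^3(1+t^2)^{-2}(\log|t|-\log(1+t^2))$, which is $C^2$. Hence $\vartheta\mapsto\psi(\tan(\vartheta/2))$ is a $C^2$ periodic function.

By Jackson's theorem it is within $O(K^{-2})$ of a real trigonometric polynomial of degree $K$, which we may take to vanish at $\vartheta=0$. The coefficients of this polynomial are bounded by a constant. Substituting $e^{i\vartheta}=\frac{1+ix}{1-ix}$ turns it into a real rational function $T_K(x)$ that is bounded at infinity and has poles only at $\pm i$. On $\mathcal C$ we have $\frac15\le|\frac{1+i\zeta}{1-i\zeta}|\le\frac13$, so $|T_K|\le C^K$ there.

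Define
\[
q_K(x)=T_K(x)+\frac{p_K(y(x))}{1+x^2}.
\]
Then $q_K(0)=0$, the function $q_K$ is bounded at infinity, and its only poles are $\pm i$. Since $y$ and $(1+x^2)^{-1}$ are bounded on $\mathcal C$, Bernstein's bound gives $|q_K|\le C^K$ there. For $x>0$ we have $0<y(x)\le1/2$, and therefore
\[
\Big|q_K(x)-\frac x2\log(1+x^{-2})\Big|\le|T_K(x)-\psi(x)|+\frac{|p_K(y(x))+y(x)\log y(x)|}{1+x^2}\lesssim\frac1{K^2}.
\]
This proves Lemma~\ref{lem:rational}. \qed

\end{document}
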